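# The Exact Price of Conservative Exploration with Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must improve on a production action while every action that it takes keeps a $1-\alpha$ fraction of the production reward. When rewards are sums of item weights, interleaving lets the agent reach the optimum. We show that under diminishing returns, conservatism limits the approximation ratio that can be learned, and we determine this ratio for every $\alpha$. We consider monotone submodular rewards on matroids, when single items are small compared with the production reward. With semi-bandit feedback, the unconstrained ratio $1-1/e$ is attainable if and only if $\alpha\ge\alpha_*\approx0.0764$. Below this threshold, the optimal ratio is $1/(2-u)$, where $u+e^{-u}-1=\alpha$. With bandit feedback, it follows a different explicit curve, which stays below $1-1/e$ for all $\alpha<1$. One polynomial-time interleaving algorithm attains both curves on all matroids. Beating either curve takes exponentially many steps, even without noise.

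## 1 Introduction

The owner of a recommender system wants to find better lists without showing any visitor a poor one. Katariya, Kveton, Wen, and Potluru [1] proposed to do this by interleaving: keep a trusted list, try new items in it one at a time, and retain those that prove better. They showed that this learns the best basis of a matroid when the reward is modular. They asked what conservatism costs, and left open nonlinear rewards, lower bounds, and larger tolerances on matroids that are not strongly base-orderable.

Nonlinearity changes the problem. Two similar movies attract largely the same visitors, so the reward of a list is commonly modeled as submodular [2]. A list can then be locally optimal and earn only half of the optimal reward. A better list may lie on the far side of a valley, and a conservative agent can descend only so far. *How good a list can it learn?*

We answer this question with three contributions. First, we design an interleaving algorithm, Steer, that works on every matroid and for every tolerance $\alpha$. Second, we bound the reward that it learns under semi-bandit and bandit feedback. Third, we prove matching lower bounds. The resulting optimal approximation ratios are:

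| $\alpha$ | 0.01 | 0.05 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|---|
| Semi-bandit | 0.539 | 0.600 | 0.632 | 0.632 | 0.632 | 0.632 |
| Bandit | 0.502 | 0.512 | 0.525 | 0.560 | 0.604 | 0.632 |

Ordinary local search, which never descends, guarantees $1/2$ [3]. Known analyses that give $1-1/e$ place no floor on the rewards of the sets that are queried [4, 5, 6]. To our knowledge, the trade-off between these two cases was not known.

## 2 Setting

### 2.1 Submodular Matroid Bandits

Fix a matroid of rank $K\ge3$ on items $E=[L]$. The unknown expected reward $f:2^E\to\mathbb R$ is monotone and submodular, with $f(\emptyset)=0$ and $f(\{e\})\le1$. Hence every marginal gain $f(e\mid S)=f(S+e)-f(S)$ lies in $[0,1]$. Let $V$ be the maximum reward of a basis.

At step $t$, the agent plays an ordered independent set $A_t$. The environment draws an i.i.d. random function $Y_t$ from independent sets to $[0,K]$, with mean $f$.

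- Under *semi-bandit feedback*, the agent sees $Y_t$ on every prefix of $A_t$. Equivalently, it sees the realized marginal gain of each item. For modular $Y_t$, this is the feedback in [1].
- Under *bandit feedback*, it sees only $Y_t(A_t)$.

### 2.2 Conservativeness and Exchanges

The agent knows the matroid, a baseline basis $B_0$, a tolerance $\alpha\in(0,1]$, and $\delta\in(0,1)$. Let $b=f(B_0)>0$ and $\tau=(1-\alpha)b$. It knows neither $b$ nor $V$. The agent is *$(\alpha,\delta)$-conservative* if, on every instance, with probability at least $1-\delta$,
$$f(A_t)\ge\tau\quad\text{for all }t.\tag{1}$$
The constraint in [1] compares item weights, which do not exist here. Constraint (1) compares whole actions instead, and likewise applies to every step.

Two bases are *neighbors* if they are equal or differ by one exchange. Our analysis uses the same matroid property as [1].

**Lemma 1** (Brualdi [7]). *For any bases $A$ and $O$, there is a bijection $\pi:A\to O$ such that $A-a+\pi(a)$ is a basis for all $a\in A$.*

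Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

## 3 Algorithm

The *profile* of a basis $A$ is the sequence $f_0(A),\dots,f_K(A)$, where $f_j(A)$ is the average reward of the $j$-subsets of $A$. In particular, $f_K(A)=f(A)$. Steer keeps the profile close to or above a moving target. Progress at the lower levels of the profile carries it across a valley, while the top level keeps it safe.

**Targets.** Given a guess $W$ of $V$ and a lowest level $r$, define a map $T$ on vectors $z=(z_r,\dots,z_K)$ by
$$(Tz)_j=\Big(1-\frac jK\Big)z_j+\frac jK\Big[\Big(1-\frac1K\Big)z_{j-1}+\frac WK\Big],\qquad z_{r-1}:=\Big(1-\frac1r\Big)z_r.\tag{2}$$
We measure the lag of a profile $x$ behind a target $z$ by
$$\Phi(z,x)=\sum_{j=r}^K\omega_j\,e^{(z_j-x_j)/\sqrt W},\qquad \omega_r=1,\quad\omega_j=1/j\ \ (j>r).$$

**Estimates.** Let $m=\lceil C_0K^4\log(L/\delta)\rceil$ for a large absolute constant $C_0$. Steer first plays $B_0$ for $m$ steps, and sets $\hat\tau$ to $1-\alpha$ times the average reward. A set is *cleared* if its estimated reward is at least $\hat\tau+2$.

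The procedure Estimate$(A)$ draws $m$ uniformly random orders of $A$ and makes one record per order and level. It returns the average record $\hat f_j(A)$ at each level $j$. The two variants of Steer make the records differently.

- **Steer1** (semi-bandit) plays each order once and records all prefix rewards.
- **Steer2** (bandit) goes through $j=K,K-1,\dots,1$ for each order. It plays the first $j$ items for $m$ steps and records the average. Once a prefix is not cleared, it stops and records $0$ at all lower levels.

A selected basis keeps the estimate with which it was selected.

**Algorithm 1: Steer**

```
 1  Compute τ̂. Set B ← B₀ and call Estimate(B).
 2  for W = 1, ..., K do                                    // round W
 3      A ← B
 4      for r = 1 (Steer1) or r = K, ..., 1 (Steer2) do     // run r
 5          z ← (f̂_r(A), ..., f̂_K(A))
 6          repeat N = ⌈K log K⌉ times
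 7              if A is not cleared, end the round
 8              z ← Tz
 9              call Estimate(A') for each neighbor A' of A
10              A ← a neighbor A' that minimizes Φ(z, f̂(A'))
11              if f̂_K(A) > f̂_K(B) then B ← A
12  Play B forever.
```

Steer1 plays only bases, while Steer2 also plays shorter lists. Neither computes the bijection in Lemma 1.

## 4 Analysis

We treat the two kinds of feedback in Sections 4.1 and 4.2, and derive the optimal ratios in Section 4.3. This section gives the ideas of Theorems 1–5. Their full proofs are in the Appendix.

**Theorem 1.** *Both variants of Steer reach line 12 in $\mathrm{poly}(L,\log(1/\delta))$ steps and time. On an event $\mathcal E$ of probability at least $1-\delta$, they satisfy (1) and $f(B)\ge b-1$.*

Below, $B$ is the final basis and $C$ is a sufficiently large absolute constant. We state lower bounds in terms of the improvement over the baseline.

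**Definition 1.** Let $v\ge1$. A number $G$ is a *ceiling* at $(\alpha,v)$ if for every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $K$, on a uniform matroid of rank $K$ with at most $K/c$ items. For every $(\alpha,\delta)$-conservative agent, there is a noiseless instance with $b\ge cK$ and $V\ge(1-\varepsilon)vb$ on which
$$\mathbb P\big(f(A_t)\le(G+\varepsilon)b\ \text{ for all }t\le e^{cK}\big)\ge1-\delta-e^{-cK}.$$

### 4.1 Steer1: Semi-Bandit Feedback

For $v\ge1$, let
$$u=\max\{2-v,0\},\qquad\sigma(v)=u+e^{-u}-1,\qquad g_v(t)=v-e^{-t}(v-1+t).$$
Since $g_v'(t)=e^{-t}(v-2+t)$, the function $g_v$ decreases on $[0,u]$ and increases on $[u,1]$, with
$$g_v(0)=1,\qquad g_v(u)=1-\sigma(v),\qquad g_v(1)=(1-1/e)v.\tag{3}$$
The next two theorems show that $\sigma(V/b)$ is the depth of the worst valley.

**Theorem 2.** *If $\alpha\ge\sigma(V/b)+C\log K/\sqrt b$, then on $\mathcal E$, Steer1 satisfies*
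$$f(B)\ge(1-1/e)V-O(\sqrt V\log K).$$

*Proof idea.* A random exchange toward an optimal basis moves the expected profile at least as high as $T$ does, at all levels at once. The agent cannot sample this exchange, but minimizing $\Phi$ does nearly as well. The top coordinate of the target stays roughly above $b(1-\sigma(V/b))$ and approaches $(1-1/e)V$.

**Theorem 3.** *Under semi-bandit feedback, $\max\{1,(1-1/e)v\}$ is a ceiling at every $(\alpha,v)$. If $\alpha<\sigma(v)$, then $1$ is a ceiling.*

*Proof idea.* We hide the optimal items among decoys, so that replacing a fraction $t$ of the baseline yields $b\,g_v(t)$. The agent cannot jump over the valley, because everything that it sees is consistent with a reward that never rises again.

### 4.2 Steer2: Bandit Feedback

Let
$$\psi(x)=1-(1-x)\exp\Big(\frac{x}{1-x}-1\Big),\qquad\Psi(V,\tau)=V\psi(\tau/V),$$
with $\Psi(0,0)=0$. The function $\psi$ decreases strictly from $\psi(0)=1-1/e$ to $\psi(1/2)=1/2$. It is smooth on $[0,2/3]$, so $\Psi$ is Lipschitz on the cone $0\le\tau\le2V/3$.

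**Theorem 4.** *If $\alpha\ge C\log K/\sqrt b$ and $V\ge2\tau$, then on $\mathcal E$, Steer2 satisfies*
$$f(B)\ge\Psi(V,\tau)-O(\sqrt V\log K).$$

*Proof idea.* Only the levels of the profile above $\tau$ can be measured. Each run raises its lowest level enough to make the next lower level measurable. This continues until the fixed point of $T$ at the lowest level is close to $\tau$.

**Theorem 5.** *Under bandit feedback, $1$ is a ceiling at $(\alpha,v)$ if $v<2(1-\alpha)$. Otherwise, $\max\{1,\Psi(v,1-\alpha)\}$ is a ceiling.*

*Proof idea.* The optimal items stand out in short lists, but those lists are unsafe. In safe lists, they look like the decoys.

### 4.3 Discussion

Call a ratio $\rho$ *attainable* at tolerance $\alpha$ if, for all $\varepsilon,\delta>0$, some $(\alpha,\delta)$-conservative agent has the following guarantee. On every matroid and every instance with $b\ge C_{\alpha,\varepsilon}\log^2K$, with probability at least $1-\delta$, all its actions after $\mathrm{poly}(L,\log(1/\delta))$ steps have reward at least $(\rho-\varepsilon)V$. Here $C_{\alpha,\varepsilon}$ may be any constant that depends only on $\alpha$ and $\varepsilon$.

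**Theorem 6** (Price of conservatism). *Let $\alpha_*=\sigma\big(\tfrac e{e-1}\big)\approx0.0764$.*

*(a) Under semi-bandit feedback, the largest attainable ratio is $1-1/e$ if $\alpha\ge\alpha_*$. Otherwise it is $1/(2-u)$, where $u>0$ solves $u+e^{-u}-1=\alpha$.*

*(b) Under bandit feedback, it is the unique $\rho$ with $0\le(1-\alpha)\rho\le1/2$ and $\rho=\psi((1-\alpha)\rho)$.*

*Proof.* Let $\rho$ be the claimed ratio.

(a) We have $1/\rho<2$ and $\sigma(1/\rho)\le\alpha$, and $\sigma$ decreases strictly on $[1,2]$. If $V/b\le1/\rho+\varepsilon/2$, then $f(B)\ge b-1$ suffices. Otherwise $\alpha-\sigma(V/b)$ exceeds a positive constant that depends only on $\alpha$ and $\varepsilon$, and Theorem 2 applies. For the converse, apply Theorem 3 with $v=2$ if $\alpha\ge\alpha_*$, and with $v\uparrow1/\rho$ otherwise.

(b) The root exists and is unique because $\psi$ is continuous and decreasing, with $\psi(1/2)=1/2$. If $b\ge\rho V$, Theorem 1 suffices. Otherwise $\tau/V\le(1-\alpha)\rho\le1/2$, and Theorem 4 applies with $\psi(\tau/V)\ge\rho$. For the converse, apply Theorem 5 with $v=1/\rho$, for which $\Psi(v,1-\alpha)=1$. ∎

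We make three remarks. First, item-level feedback is especially valuable at small tolerances. As $\alpha\to0$, the two ratios are $\frac12+\sqrt{\alpha/8}+O(\alpha)$ and $\frac12+\frac\alpha4+O(\alpha^2)$. Without the constraint they coincide.

Second, with $\delta=1/n$, the expected $n$-step regret against the rewards guaranteed in Theorems 2 and 4 is $\mathrm{poly}(L,\log n)$.

Third, some assumption that items are small is necessary. Suppose that one baseline item earns all of $b$ and has a single feasible substitute, whose reward is either $0$ or $1$, and that all other items are worthless. For $\alpha<1$, a conservative agent tries the substitute with probability at most $\delta$. Letting $b\to0$ rules out any positive ratio.

## 5 Related Work

The closest work is that of Katariya et al. [1], from which we take per-step conservatism and exploration by single exchanges. Wu et al. [8], Kazerouni et al. [9], and Zhang et al. [10] constrain the cumulative reward. Such a constraint lets an unconstrained algorithm run on an $\alpha$ fraction of the steps, so it cannot affect the ratio. Sui et al. [11] impose per-step safety on smooth functions and compete with the best safely reachable point. We compare with the global optimum.

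Călinescu et al. [4] first obtained $1-1/e$ on matroids. Filmus and Ward [5] obtained it by local search on a fixed weighted sum of what we call the profile. Ganz Rozenman et al. [6] obtained it by a Poisson process of exchanges that tracks the value of a random subset of the basis. Wan and Zhang [12] and Aggarwal [13] use that process in bandits. Our Lemma 3 is a fixed-size version of the exchange inequality behind [5, 6]. What we add is simultaneous control of all measurable levels along the entire path. The exponential potential follows the method of pessimistic estimators [14].

The recent paper [15] studies optimal ratios when queries must be feasible, including queries to bases only. There the permitted queries are known in advance, while ours depend on the unknown reward. Ohsaka and Matsuoka [16] connect two given sets by a path of high submodular value, using unrestricted queries. Our lower bounds use the technique of hiding an optimal set among decoys, due to Nemhauser and Wolsey [17] and developed by Vondrák [18].

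## 6 Conclusions

We determined the approximation ratio that per-step conservatism permits for monotone submodular rewards with small items, for every tolerance and under both kinds of feedback. Single exchanges suffice on all matroids.

Several questions remain. Our polynomial bounds have high degree, and we do not know the optimal regret. We also do not know whether the error $O(\sqrt V\log K)$ can be reduced to a constant, which matters for short lists. Finally, our rewards do not model position bias.

## Appendix

The increment $f_j(A)-f_{j-1}(A)$ is the expected marginal gain of the $j$-th item in a random order of $A$. So the increments lie in $[0,1]$, and submodularity makes them nonincreasing. In particular,
$$f_{j-1}(A)\ge(1-1/j)f_j(A),\qquad f_j(A)\ge(j/K)f(A).\tag{4}$$
The profiles of neighbors differ by at most $1$ at every level.

### A.1 Estimation and Safety

Let $D=22\log K+4\sqrt{\tau\log K}$.

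**Lemma 2.** *If $f_j(A)\ge\tau+D$ and $R$ is a uniform $j$-subset of $A$, then $\mathbb P(f(R)<\tau+3)\le K^{-3}$.*

*Proof.* Let $\mu=f_j(A)\le j$. Let $R'$ contain each item of $A$ independently with probability $j/K$, and let $J=|R'|$. The profile is concave and nondecreasing, and $\mathbb E|J-j|\le\sqrt j$. Therefore
$$\mathbb Ef(R')\ge\mu\,\mathbb E\min\{1,J/j\}\ge\mu(1-j^{-1/2})\ge\mu-\sqrt\mu.$$

For $\lambda\ge0$, the function $-e^{-\lambda f}$ is an increasing concave function of a monotone submodular function. It is therefore submodular and has a concave profile. Jensen's inequality in $J$ gives the first inequality in
$$\mathbb Ee^{-\lambda f(R)}\le\mathbb Ee^{-\lambda f(R')}\le\exp\big(-(1-e^{-\lambda})\,\mathbb Ef(R')\big).$$
The second is the self-bounding inequality [19, 20]. It holds under independent sampling for every nonnegative monotone submodular function with marginal gains in $[0,1]$.

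Take $d=\sqrt{6\mu\log K}$ and $\lambda=d/\mu$. Markov's inequality and $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ yield
$$\mathbb P\big(f(R)\le\mu-\sqrt\mu-d\big)\le e^{-d^2/(2\mu)}=K^{-3}.$$
Finally, $\sqrt\mu+d\le4\sqrt{\mu\log K}$. Solving a quadratic in $\sqrt\mu$ shows that $\mu\ge\tau+D$ implies $\mu-4\sqrt{\mu\log K}\ge\tau+3$. ∎

**Proof of Theorem 1.** There are at most $2L^6$ calls to Estimate, and each takes at most $Km^2$ steps.

Write $R_j$ for the $j$-prefix of a sampled order. Let $\mathcal E$ be the event that each of the following averages is within $1/(3K)$ of its mean:

- every average of $m$ observations that the algorithm forms;
- for every call and every $j$, the averages of $f(R_j)$ and $f(R_j)\mathbb 1\{f(R_j)\ge\tau+3\}$ over the $m$ orders.

Given the past, each is an average of $m$ independent variables in $[0,K]$. By Hoeffding's inequality, it fails with probability at most $2e^{-2m/(9K^4)}$. There are $O(L^7m)$ averages, so $\mathbb P(\mathcal E)\ge1-\delta$ for large $C_0$. On $\mathcal E$,
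$$|\hat f_j(A)-f_j(A)|\le\frac1K\quad\begin{cases}\text{in Steer1, for all }j,\\ \text{in Steer2, if }j=K\text{ or }f_j(A)\ge\tau+D.\end{cases}\tag{5}$$
Only the last case needs an argument. If $f(R_j)\ge\tau+3$, then all longer prefixes are cleared and $R_j$ is measured. Hence the record at level $j$ always lies between $f(R_j)\mathbb 1\{f(R_j)\ge\tau+3\}-1/(3K)$ and $f(R_j)+1/(3K)$. By Lemma 2, the indicator lowers the mean by at most $K^{-2}\le1/(3K)$. Adding the three errors gives (5).

On $\mathcal E$, a cleared set has reward at least $\tau+1$, and a measured set with reward at least $\tau+3$ is cleared. Every played set is $B_0$, or differs from a cleared set by at most one deletion or exchange. This proves (1).

Call a basis *visited* if it is assigned to $A$. By (5) and line 11, $f(B)$ is always at least the reward of every previously visited basis minus $1$. In particular, $f(B)\ge b-1$. ∎

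In Sections A.2 and A.3, we assume that $\mathcal E$ holds.

### A.2 Following the Target

Fix a round with $1\le W\le V-1$, and let $\eta_W=10\sqrt W\log K$.

**Lemma 3.** *Let $A$ be a basis with $f(A)\le W$, and let $\lambda=W^{-1/2}$ and $x=(f_r(A),\dots,f_K(A))$. There is a random neighbor $A'$ of $A$ such that, for all $j\ge r$,*
$$\mathbb Ee^{-\lambda f_j(A')}\le e^{-\lambda(Tx)_j+2/K}.$$

*Proof.* Let $O$ be an optimal basis and let $\pi$ be as in Lemma 1. Draw $a\in A$ uniformly and set $A'=A-a+\pi(a)$. Write $f_j=f_j(A)$, and let $R$ be a uniform $(j-1)$-subset of $A-a$. Then $f_j(A')=f_j+X-Z$, where
$$X=\tfrac jK\,\mathbb E_Rf(\pi(a)\mid R),\qquad Z=\tfrac jK\,\mathbb E_Rf(a\mid R)$$
both lie in $[0,1]$. By (4), $\ell:=\mathbb EZ=\frac jK(f_j-f_{j-1})\le W/K$.

To bound $\mathbb EX$, draw a uniform $j$-subset $S$ of $A$ independently of $a$. Obtain $R$ from $S$ by deleting $a$ if $a\in S$, and a uniform item otherwise. This $R$ has the required law, and $R\subseteq S$. Since $\pi(a)$ is uniform on $O$, submodularity and monotonicity give
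$$\mathbb Ef(\pi(a)\mid R)\ge\frac1K\,\mathbb E\sum_{o\in O}f(o\mid S)\ge\frac{V-f_j}K\ge\frac{W-f_{j-1}}K.$$
Thus $\mathbb EX\ge\gamma:=\frac j{K^2}(W-f_{j-1})$, where $0\le\gamma\le W/K$.

Use $e^s\le1+s+s^2$ for $|s|\le1$, together with $(X-Z)^2\le X+Z$ and $\lambda\le1$:
$$\mathbb Ee^{-\lambda(X-Z)}\le1-(\lambda-\lambda^2)\gamma+(\lambda+\lambda^2)\ell\le e^{-\lambda(\gamma-\ell)+2/K}.$$
Finally, $f_j+\gamma-\ell$ equals $(Tx)_j$ for $j>r$. For $j=r$, it is at least $(Tx)_r$ by (4). ∎

Let $P$ be the linear part of $T$. It is nonnegative and its row sums are at most $1$. Its nonzero entries satisfy
$$P_{rr}\le1-1/K,\qquad P_{jj}=1-j/K,\qquad P_{j,j-1}\le j/K\quad(j>r).$$
Hence $\omega_jP_{jj}\le\omega_j-1/K$ and $\omega_{j+1}P_{j+1,j}\le1/K$, which gives $\omega^\top P\le\omega^\top$.

Let $A^k$ and $z^k$ be the basis and the target after $k$ iterations of a run.

**Lemma 4.** *Suppose that $f(A^i)\le W$ for all $i<k$, and that all estimates used in the run through iteration $k$ are accurate to $1/K$ at levels $j\ge r$. Then $f_j(A^k)\ge z_j^k-\eta_W$ for all $j\ge r$.*

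*Proof.* Let $x^i$ be the profile of $A^i$ on levels $r,\dots,K$. Let $d=z^i-x^i$ and $\Phi^i=\Phi(z^i,x^i)$. By Lemma 3, some neighbor of $A^i$ has a profile $x'$ with
$$\Phi(z^{i+1},x')\le e^{2/K}\sum_j\omega_je^{\lambda(Pd)_j}\le e^{2/K}\sum_j\omega_j\Big(1+\sum_hP_{jh}e^{\lambda d_h}\Big)\le e^{2/K}(K+\Phi^i).$$
The middle step is Jensen's inequality, with the missing mass of each row placed at $0$.

Choosing the neighbor by its estimates loses at most another factor $e^{2/K}$. So $\Phi^{i+1}\le e^{4/K}(K+\Phi^i)$. Since $\Phi^0\le2K$,
$$\Phi^k\le e^{4N/K}(N+2)K\le K^9.$$
The claim follows from $\omega_j\ge1/K$. ∎

**Lemma 5.** *Let $s_r=Wr/(K+r-1)$. The target at the end of a completed run satisfies*
$$z_r^N\ge s_r-1,\qquad z_K^N\ge\Psi(W,s_r)-1.$$
*If $r=1$, then also $z_K^N\ge(1-1/e)W-1$.*

*Proof.* By substitution in (2), $T$ has the fixed point
$$z_j^*=W-(W-s_r)(1-1/K)^{j-r}.$$
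It satisfies $z_j^*\le jW/K\le j$. The vector $\iota_j=j$ satisfies $P\iota\le(1-1/K)\iota$. Since $z^0\ge0$, coordinatewise,
$$z^*-z^N=P^N(z^*-z^0)\le(1-1/K)^N\iota\le1.$$
Now $r/K\le r/(K-1)=s_r/(W-s_r)$ gives $z_K^*\ge\Psi(W,s_r)$. For $r=1$, we have $z_K^*=W(1-(1-1/K)^K)\ge(1-1/e)W$. ∎

### A.3 Upper Bounds

We first analyze a single round $W\le V-1$. In both lemmas below, we may assume that no basis visited in the round has reward above $W$, since otherwise the conclusion already holds.

**Lemma 6.** *Let $0<a\le W$. Suppose that round $W$ of Steer1 starts from a basis of reward at least $a-1$, and that*
$$a(1-\sigma(W/a))\ge\tau+\eta_W+5.$$
*Then the round visits a basis of reward at least $(1-1/e)W-\eta_W-1$.*

*Proof.* Define
$$y_0=0,\qquad y_j=\min\{ja/K,\ (1-1/K)y_{j-1}+W/K\}.$$
Then $Ty\ge y$ by (2), and $z^0\ge y-2$ by (4) and (5). Since $P$ is nonnegative with row sums at most $1$, it follows that $z^k\ge y-2$ for all $k$.

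Unrolling the definition of $y$ gives some $i\in\{0,\dots,K\}$ with
$$y_K=W-(1-1/K)^{K-i}(W-ia/K)\ge a\,g_{W/a}(1-i/K)\ge a(1-\sigma(W/a)),$$
where the last step is (3). By induction on $k$, Lemma 4 gives $f(A^k)\ge\tau+3$. So every $A^k$ is cleared and the run completes. Lemmas 4 and 5 now bound $f(A^N)$. ∎

**Lemma 7.** *Let $W\ge2\tau$. Suppose that round $W$ of Steer2 starts from a basis of reward at least $\theta:=\tau+6\eta_W$. Then the round visits a basis of reward at least $\Psi(W,\tau)-O(\eta_W)$.*

*Proof.* Write $\eta=\eta_W$, and note that $\eta\ge10$ and $D\le3\eta$.

If $s_K<\theta$, then $W<2\theta$. So $\Psi(W,\tau)\le\Psi(2\tau,\tau)+O(\eta)=\tau+O(\eta)$, and the starting basis suffices.

Otherwise, let $r_*$ be the least $r$ with $s_r\ge\theta$. The sequence $s_r$ increases from $s_0=0$ in steps of at most $1$, so $s_{r_*}\le\theta+1$. We show by downward induction that every run $r\ge r_*$ starts with
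$$f_r(A^0)\ge\theta-\eta-2\tag{6}$$
and completes. Inequality (6) holds for $r=K$ by assumption.

Assume (6) for run $r$. By (5), the estimate of $A^0$ is accurate at levels $j\ge r$. The coordinate $(Tz)_r$ is a convex combination of $z_r$ and $s_r$, so $z_r^k\ge\theta-\eta-3$ throughout the run.

If the estimates have been accurate through iteration $k$, Lemma 4 gives $f_r(A^k)\ge\theta-2\eta-3$. Then $A^k$ is cleared, and each of its neighbors $A'$ satisfies
$$f_j(A')\ge\theta-2\eta-4\ge\tau+D\qquad(j\ge r).$$
So the estimates in the next iteration are accurate too, and the run completes. By Lemmas 4 and 5, $f_{r-1}(A^N)\ge f_r(A^N)-1\ge\theta-\eta-2$. This is (6) for the next run.

By the same two lemmas, run $r_*$ ends with reward at least $\Psi(W,s_{r_*})-\eta-1$. Since $s_{r_*}\le2W/3$ and $|s_{r_*}-\tau|=O(\eta)$, the Lipschitz property of $\Psi$ finishes the proof. ∎

**Proof of Theorems 2 and 4.** Either hypothesis implies $b\ge C^2\log^2K$. Hence $\eta_W\le10W/C$ for all $W\ge b$.

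Let $W_*=\lfloor V\rfloor-1$. If $W_*<b$, both theorems follow from $f(B)\ge b-1$. If $W_*<2\tau$, Theorem 4 follows in the same way, because then $\Psi(V,\tau)\le\tau+O(1)$. Exclude these cases. It suffices to show that the relevant lemma, Lemma 6 or Lemma 7, applies to round $W_*$.

Let $W_0=\min\{W_*,\lfloor9b\rfloor\}$. Round $W_0$ starts with reward at least $b-1$, and $\eta_{W_0}\le30\sqrt b\log K$. The function $\sigma$ is $1$-Lipschitz and vanishes on $[2,\infty)$, so
$$b\,\sigma(W_0/b)\le b\,\sigma(V/b)+2.$$
For large $C$, the relevant lemma therefore applies to round $W_0$, with $a=b$ in Lemma 6.

If $W_0<W_*$, then $W_0\ge8b$ and we continue by induction. Suppose that the lemma applies to a round $W$ with $8b\le W<W_*$. Both $1-1/e$ and $\psi(1/8)$ exceed $0.6$. So for large $C$, the next round starts with reward at least
$$0.6W-O(\eta_W)\ge(W+1)/2\ge\tau+6\eta_{W+1}.$$
The lemma thus applies to round $W+1$, with $a=(W+1)/2$ and $\sigma(2)=0$ in Lemma 6. ∎

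### A.4 Lower Bounds

Both proofs use the following construction.

**Items.** Fix a small $\zeta\in(0,1)$. The ground set consists of $B_0$ and $\lceil2/\zeta\rceil K$ other items. Let $O$ be a uniformly random $K$-subset of the other items. For a fixed set $A$ with $|A|\le K$, Hoeffding's inequality for sampling without replacement gives
$$\mathbb P(|A\cap O|>\zeta K)\le e^{-\zeta^2K/2}.\tag{7}$$

**Rewards.** We split the items into groups and give a set the reward $\frac K{3v}H$, where the arguments of $H$ are its counts in the groups divided by $K$. Suppose that $H$ is Lipschitz with $H(0)=0$, and that each right partial derivative lies in $[0,3v]$ and is nonincreasing in every variable. Integrating the derivatives shows that marginal gains lie in $[0,1]$ and decrease as the set grows. The reward is then valid.

**Coupling.** We will construct a reference reward $f^0$, which does not depend on $O$, and rewards $f^O$ with the same baseline value, such that:

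> (∗) If an action $A$ satisfies (1) under $f^0$ and $|A\cap O|\le\zeta K$, then it produces the same feedback under $f^0$ and $f^O$.

Run a conservative agent on $f^0$ for $n$ steps. Its actions are independent of $O$. By (7), all of them meet both conditions in (∗) with probability at least $1-\delta-ne^{-\zeta^2K/2}$. By averaging, this also holds for some fixed $O$. On this event, the agent with the same random seed takes the same actions and earns the same rewards under $f^O$.

We take $n=\lfloor e^{cK}\rfloor$ with a small enough $c\le\zeta^2/4$. It remains to construct the rewards, and to bound the reward of safe actions under $f^0$.

**Proof of Theorem 3.** Let $x$, $z$, and $y$ be the normalized counts in $B_0$, in $O$, and among the remaining items. Put $w=y+z$. Let $t_0=u$ if $\alpha<\sigma(v)$, and $t_0=1$ otherwise. Define $f^0$ and $f^O$ by
$$H^0=v-(v-x)e^{-\min\{w,t_0\}},\qquad H=v-(v-x)e^{-y}p(z),$$
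where $p(z)=e^{-\min\{z,\zeta\}}\big(1-(z-\zeta)_+\big)$.

Each subtracted term is a product of nonnegative, nonincreasing, convex functions of separate variables, and all partial derivatives are at most $v$. So both rewards are valid. In units of $K/(3v)$, the baseline has reward $1$ under both, and $f^O(O)=v(1-\zeta e^{-\zeta})\ge(1-\zeta)v$.

Every action has $x\le1-w$. If $\alpha<\sigma(v)$, an action with $w\ge u$ has $H^0\le g_v(u)<1-\alpha$ and is unsafe. So in both cases, safe actions have $w\le t_0$. If also $z\le\zeta$, then $H=H^0$ on the action and on all its subsets. This proves (∗).

A safe action has $H^0\le g_v(w)$ with $w\le t_0$. By (3), this is at most $1$ when $\alpha<\sigma(v)$, and at most $\max\{1,(1-1/e)v\}$ in general. Take $\zeta\le\varepsilon$. ∎

**Proof of Theorem 5.** Let $\beta=1-\alpha$, and let $G$ be the claimed ceiling. Replace $v$ by the least $v'\ge\max\{v,2\beta\}$ with $\Psi(v',\beta)\ge1$. A ceiling at $v'$ is also a ceiling at $v$. By continuity and $\Psi(2\beta,\beta)=\beta<1$, we now have $G=\Psi(v,\beta)$.

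Let $\kappa=v-\beta$ and $w_0=\beta/(\kappa(1+\zeta))<1$. Let $z$ be the normalized count in $O$. Let $y$ be the normalized count of all other items, except for some worthless baseline items specified below. Put $w=y+z$. For $z\le\zeta$, define
$$H(y,z)=\begin{cases}\beta-\kappa(1+\zeta-z)(w_0-w),&w<w_0,\\ v-\kappa e^{w_0-w},&w\ge w_0.\end{cases}$$
For $\zeta<z\le1$, define
$$H(y,z)=H(y,\zeta)+(z-\zeta)\big(v-H(y,\zeta)\big).$$
The function $H$ is continuous, with $H(0,0)=0$ and $H(0,1)\ge(1-\zeta)v$. Its derivatives are:

| Region | $\partial_yH$ | $\partial_zH$ |
|---|---|---|
| $z<\zeta$, $w<w_0$ | $\kappa(1+\zeta-z)$ | $\kappa(1+\zeta-z+w_0-w)$ |
| $z<\zeta$, $w\ge w_0$ | $\kappa e^{w_0-w}$ | $\kappa e^{w_0-w}$ |
| $z\ge\zeta$ | $(1+\zeta-z)\,\partial_yH(y,\zeta)$ | $v-H(y,\zeta)$ |

All entries lie in $[0,3v]$. Those in the first two rows are nonincreasing in both variables, and they can only drop across $w=w_0$. It follows that those in the third row are nonincreasing too. The formulas agree across $z=\zeta$. Hence $H$ defines a valid reward $f^O$, and $H^0(w):=H(w,0)$ defines a valid reward $f^0$.

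We have $H^0(1)=v-\kappa e^{w_0-1}\ge G\ge1$, and $H^0(1)\to G$ as $\zeta\to0$. Let $i\le K$ be the least integer with $H^0(i/K)\ge1$. Count $i$ baseline items in $y$, and make the other $K-i$ worthless. In units of $K/(3v)$, the baseline then has the same reward under $f^0$ and $f^O$, and this reward lies in $[1,1+3v/K]$.

Under $f^0$, an action with $w<w_0$ has reward below $\beta$ and is unsafe. For $w\ge w_0$ and $z\le\zeta$, we have $H(y,z)=H^0(w)$. Bandit feedback reveals only this value, so (∗) holds. Every action has $f^0$-reward at most $H^0(1)$. Taking $\zeta$ small and $K$ large gives $H^0(1)\le G+\varepsilon$ and $V\ge(1-\varepsilon)vb$. ∎
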